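# Confidence Sets from Resampled Solutions without Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** Finite-sample confidence balls for the solution of a stochastic program are usually derived from a growth condition. The bootstrap needs no such knowledge, but it is inconsistent for many irregular problems. We bound the extent of its failure. For a convex program with i.i.d. data, take a ball containing a fraction $1-\varepsilon$ of the bootstrap solutions. Enlarge it by a factor that depends only on $\varepsilon$ and on the eigenvalue ratios of the subgradient covariance at the solution. If this covariance is nonsingular and the standardized third moments are at most $\gamma$, the enlarged ball misses the solution with probability at most $C\varepsilon^{0.96}+C(\gamma/(\varepsilon\sqrt n))^{1/3}$. Here $C$ is absolute, and no growth, smoothness or uniqueness is assumed. For isotropic noise in $\mathbb R^p$ the factor has the optimal order $1+\sqrt{p/\log(1/\varepsilon)}$. For bounded, possibly discontinuous VC-subgraph integrands, a version with logarithmic factors and an additive term holds for every distribution, in the empirical standard deviation distance. The solver must not use observations omitted from the resample.

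**Key words:** universal confidence sets, bootstrap, growth function, irregular M-estimation

**MSC:** 90C15, 62F25, 62F40, 62G15

## 1 Introduction

When an expectation in an optimization problem is replaced with a sample mean, one wants to know how far the computed solution is from a true one. Pflug [20] and Vogel [25], [26] answer this question for every sample size by surrounding the computed solution with a ball. Its radius combines a uniform convergence rate for the objective functions with a growth function for the true objective. Since the growth function is rarely known, Vogel [25] estimates it from the random objective and obtains a random radius. This requires global knowledge of the random objective. Moreover, the radius can be far larger than the actual error. Under quadratic growth, a uniform rate $n^{-1/2}$ gives the radius $n^{-1/4}$.

We ask whether a valid random radius can be read from the solutions alone. Does the spread of the solutions of resampled problems bound their distance from the true solution?

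There are good reasons for doubt. Efron's bootstrap [10] is inconsistent at the boundary of a constraint set [2] and for discontinuous objectives [1]. Subsampling with an estimated rate [5] and reshaping of the objective [7] rely on limit distributions, and subsampling need not be uniformly valid [3].

The closest positive result is the HulC of Kuchibhotla, Balakrishnan and Wasserman [18], which uses the hull of a few independent estimates. It needs control of their median bias, or a unimodality assumption. Convexity gives such control in dimension one [17]. In high dimension it does not, as the example in Section 6 shows.

Other methods avoid the growth function by using objective values. Mak, Morton and Wood [19] bound the optimality gap from independent replications. Koltchinskii [16] compares empirical and true level sets. Takatsu and Kuchibhotla [23] invert tests on a split sample and bound the diameter of the resulting set under curvature and complexity conditions. These results do not concern the coverage of bootstrap balls. Enlarged bootstrap quantiles were studied by Deng [9] for maxima of sums.

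Our main result, Theorem 2, gives a positive answer under conditions on the sampling noise only. After a suitable enlargement, the ordinary bootstrap ball of nominal level $1-\varepsilon$ has error probability at most $C\varepsilon^{0.96}$, plus a normal approximation term. To our knowledge, no coverage bound for the ordinary bootstrap was known in this generality. For convex programs the conditions reduce to a nonsingular covariance and third moments of one subgradient, and the required sample size does not depend on the dimension. For bounded VC-subgraph integrands no condition on the distribution remains. We do not evaluate the absolute constants in the bootstrap bounds.

Section 2 introduces the model. Section 3 treats independent replications, where the mechanism is simple and the bound is exact. Section 4 contains the bootstrap theorem, and Section 5 verifies its conditions for the two classes of problems. Section 6 gives lower bounds, and Section 7 lists open questions.

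## 2 Confidence Sets from Resampled Problems

Let $K$ be a Polish space with a Borel pseudometric $d$. The sample $\mathbf Z=(Z_1,\dots,Z_n)$, $n\ge2$, consists of independent variables with distribution $P$ on a standard Borel space $\mathcal Z$. We write $Ph=\int h\,dP$ and $P_nh=n^{-1}\sum_i h(Z_i)$. The underlying probability $\mathbb P$ is complete, so the suprema below are measurable. The letters $C,c$ denote positive absolute constants that may change from line to line.

Let $\varphi:K\times\mathcal Z\to\mathbb R$ be Borel, with $\varphi_x=\varphi(x,\cdot)$ integrable. The limit problem

$$\min_{x\in K} f_0(x),\qquad f_0(x)=P\varphi_x,$$

has a solution set $\Psi_0\ne\emptyset$. For a vector $w$ of nonnegative integers with sum $n$ we consider

$$\min_{x\in K}\ \frac1n\sum_{i=1}^n w_i\varphi(x,Z_i).$$

We assume throughout:

**(T)** Each weighted problem has a Borel solution $T(\mathbf Z,w)$ that depends only on $w$ and on those $Z_i$ with $w_i>0$.

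Thus ties may be broken by any measurable rule that sees only the resampled problem. The ordinary empirical solution is $x_n=T(\mathbf Z,(1,\dots,1))$.

Let $W$ be multinomial with parameters $(n;1/n,\dots,1/n)$ and independent of $\mathbf Z$. The bootstrap solution is $x^*=T(\mathbf Z,W)$, and $\mathbb P^*$ denotes probability given $\mathbf Z$. The centre $\hat x=\hat x(\mathbf Z)\in K$ of our balls may be any Borel statistic, for instance $x_n$. For $0<\varepsilon<1/2$ the bootstrap radius is

$$s_\varepsilon=\min\{s\ge0:\ \mathbb P^*\{d(x^*,\hat x)>s\}\le\varepsilon\}.$$

The triangle inequality and Markov's inequality give, for $x_0\in\Psi_0$ and $t>0$,

$$\mathbb P\{s_\varepsilon>2t\}\le \mathbb P\{d(\hat x,x_0)>t\}+\varepsilon^{-1}\mathbb P\{d(x^*,x_0)>t\}.$$

Hence $s_\varepsilon$ inherits any convergence rate that $\hat x$ and $x^*$ have, without this rate being known. Our task is to show that $s_\varepsilon$ is not too small.

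It is enough to cover one solution at a time. The following lemma then gives an outer approximation of the whole solution set.

**Lemma 1.** *Let $\rho$ be a random radius with $\mathbb P\{d(\hat x,x_0)>\rho\}\le\alpha$ for each $x_0\in\Psi_0$. Then, with probability at least $1-2\alpha$, all points of $\Psi_0$ lie within distance $3\rho$ of $\hat x$.*

*Proof.* Fix $x_0\in\Psi_0$ and choose $y_k\in\Psi_0$ with $d(x_0,y_k)\uparrow D=\sup_{y\in\Psi_0}d(x_0,y)$. The events $\{d(\hat x,x_0)\le\rho,\ d(x_0,y_k)\le2\rho\}$ decrease in $k$ and have probability at least $1-2\alpha$. On their intersection, $d(\hat x,x_0)+D\le3\rho$. □

We need some facts about the weights. Put $O_i=\mathbf 1\{W_i=0\}$, $m=\sum_iO_i$ and $q=m/n$, so that $q$ is the fraction of omitted observations. Then

$$\mathbb E(q-e^{-1})^2\le \frac Cn,\qquad \mathbb P\Big\{\sum_iW_i^3>6n\Big\}\le\frac Cn,\qquad \mathbb P\{\max_iW_i>C\log n\}\le\frac1n. \tag{1}$$

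Indeed, nondecreasing functions of distinct multinomial counts have nonpositive covariance [14]. The first two bounds therefore follow from $\mathbb Eq=(1-1/n)^n$, $\mathbb EW_1^3\le5$ and $\mathbb EW_1^6\le C$. The third follows from $\mathbb P\{W_1\ge k\}\le1/k!$.

We also use two Berry–Esseen bounds. In both, the error is the uniform distance from the standard normal distribution function $\Phi$.

**(BE1)** For the standardized sum of $k$ i.i.d. variables with variance $\sigma^2>0$ and third absolute central moment $\beta$, the error is at most $\beta/(2\sigma^3\sqrt k)$, see [22].

**(BE2)** Let $n$ numbers have empirical mean $\bar a$, variance $\tau^2>0$ and third absolute central moment $\beta$. Let $S$ be their sum over a uniformly random subset of size $qn$, where $0<q<1$. For $(S-qn\bar a)/(\tau\sqrt{nq(1-q)})$ the error is at most $C\beta/(\tau^3\sqrt{nq(1-q)})$, see [13].

## 3 Independent Replications

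In this section $K\subset\mathbb R^p$. Consider the following condition at a point $x_0\in\Psi_0$.

**(S)** There is a Borel function $g:\mathcal Z\to\mathbb R^p$ with $Pg=0$ such that
$$\varphi(x,z)-\varphi(x_0,z)\ge\langle g(z),x-x_0\rangle\qquad\text{for all }x\in K,\ z\in\mathcal Z.$$

Convex programs satisfy (S), after a null set is removed from $\mathcal Z$. Precisely, let $K$ be closed and convex, and let $\varphi$ be finite, convex in $x$ and integrable in $z$ on an open convex set containing $K$. Every element of $\partial f_0(x_0)$ is the mean of an integrable selection $g_0(z)\in\partial_x\varphi(x_0,z)$, see [21, Chapter 7]. By optimality we can choose $g_0$ with $\langle Pg_0,x-x_0\rangle\ge0$ on $K$. Then $g=g_0-Pg_0$ has the required property.

Condition (S) also holds for $\varphi(x,z)=F(x)+\langle z,x\rangle$, with $g(z)=z-\mathbb EZ_1$. Here $F$ and $K$ need not be convex, so mixed-integer programs with random linear costs are included.

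When $g$ has a nonsingular covariance $\Sigma$, we denote its extreme eigenvalues by $\lambda_{\min}$ and $\lambda_{\max}$. We let $\gamma$ be a number with

$$P|\langle g,v\rangle|^3\le\gamma\,(v^\top\Sigma v)^{3/2}\qquad\text{for all }v\in\mathbb R^p. \tag{2}$$

The next theorem applies to general random objective functions, each of which may be based on dependent data.

**Theorem 1 (Independent Replications).** *Let $(F_j,\xi_j)$, $j=1,\dots,B$, be i.i.d., where $F_j$ is a random function with*
$$F_j(x)-F_j(x_0)\ge\langle\xi_j,x-x_0\rangle\qquad\text{for all }x\in K.$$
*Let $y_j$ be a measurable minimizer of $F_j$ on $K$, and let the centre $\hat x$ be independent of these pairs. For $R>1$ put $\pi(R)=\sup_{\|v\|=1}\mathbb P\{R\langle\xi_1,v\rangle\le\|\xi_1\|\}$. Then*

$$\mathbb P\Big\{\|\hat x-x_0\|>R\max_{j\le B}\|y_j-\hat x\|\Big\}\le\pi(R)^B .$$

*For each centred law of $\xi_1$ with a density, $\pi(R)^B$ is the supremum of the left side over all such convex problems and all deterministic centres.*

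*Proof.* Condition on $\hat x$. We may suppose that $r=\|\hat x-x_0\|>0$, and we put $v=(\hat x-x_0)/r$. On the event in question, for each $j$,

$$0\ge\langle\xi_j,y_j-x_0\rangle\ge r\langle\xi_j,v\rangle-\|\xi_j\|\,r/R .$$

Independence gives the bound.

For sharpness, take a unit vector $v$, $M>R$ and $\delta>0$. Let $K$ be the convex hull of $0$ and the closed unit ball about $\hat x=Mv$, and let $F_j(x)=\langle\xi_j+\delta v,x\rangle$. The unique true solution is $x_0=0$. If $M\langle\xi_j+\delta v,v\rangle<\|\xi_j+\delta v\|$, then $y_j$ lies in the ball, and so $R\|y_j-\hat x\|<\|\hat x-x_0\|$. Let $\delta\downarrow0$ and $M\downarrow R$, and take the supremum over $v$. □

If $\xi_1$ has a rotation invariant density and $p\ge3$, then $\pi(R)\le\frac12+\sqrt{p/(2\pi)}/R$. Six replications and $R=4\sqrt p$ then give coverage above $95\%$.

For sample means under (S) and (2), take $\xi_1=P_ng$ and $R=8\sqrt{\operatorname{tr}\Sigma/\lambda_{\min}}$. By (BE1) and Chebyshev's inequality,
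$$\pi(R)\le\Phi(1/2)+\frac{\gamma}{2\sqrt n}+\frac1{16},$$
which is at most $0.8$ for $n\ge120\gamma^2$.

## 4 Approximation of the Solution by the Bootstrap

The proof of Theorem 1 uses the independence of the direction $v$ and the noise. In the bootstrap both come from the same data. The noise in the selected direction may amount to $\sqrt p$ standard deviations, and a resample will then hardly ever reverse its sign. We recover the missing independence in two ways, both based on the omitted observations.

Throughout this section $x_0\in\Psi_0$ is fixed and $r(x)=d(x,x_0)$.

### 4.1 Replacing the Centre with a Fixed Point

If the bootstrap solutions often form a small cluster, then the cluster often lies near one deterministic point. This fact uses only the dependence structure in (T).

**Lemma 2.** *Suppose that $\mathbb P\{m\ge n/3\}\ge1/2$, $\varepsilon\le1/12$ and $0<\eta\le1/100$. Let $G$ be a Borel set of samples on which*
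$$\mathbb P^*\{d(x^*,\hat x)\le\eta\, r(\hat x)\}\ge1-\varepsilon .$$
*Then there is a deterministic $y\in K$ with*
$$\mathbb P\{\mathbf Z\in G,\ d(y,\hat x)\le6\eta\, r(\hat x)\}\ge\big(\mathbb P(G)/2\big)^3 .$$

*Proof.* Partition the indices into three blocks of size at most $\lceil n/3\rceil$. Draw a weight vector from the law of $W$ given $m\ge n/3$. For $j=1,2,3$, let $W^j$ be a rearrangement of it that vanishes on block $j$. Now apply one independent uniform permutation to all three vectors and blocks. By exchangeability, each permuted vector has the law of $W$ given $m\ge n/3$.

For a sample in $G$, the three inequalities

$$d(T(\mathbf Z,W^j),\hat x(\mathbf Z))\le\eta\, r(\hat x(\mathbf Z)),\qquad j=1,2,3, \tag{3}$$

therefore hold together with probability at least $1-6\varepsilon\ge1/2$. By Fubini's theorem we can fix the blocks and the vectors $w^1,w^2,w^3$ so that (3) holds on a set $G'\subset G$ with $\mathbb P(G')\ge\mathbb P(G)/2$.

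Let $X_1,X_2,X_3$ be the data in the three blocks, and let $X_1',X_2'$ be independent copies of the first two. Consider the samples

$$\mathbf Z^0=(X_1',X_2,X_3),\qquad \mathbf Z^1=(X_1,X_2,X_3),\qquad \mathbf Z^2=(X_1,X_2',X_3).$$

Put $I=\mathbf 1\{\mathbf Z^1\in G'\}$, $a_1=\mathbb E(I\mid X_2,X_3)$ and $a_2=\mathbb E(I\mid X_1,X_3)$. With $0/0=0$ we have $\mathbb E(I/a_j)\le1$. Hölder's inequality gives

$$\mathbb P(G')^3\le\mathbb E(Ia_1a_2)\,\mathbb E(I/a_1)\,\mathbb E(I/a_2)\le\mathbb P\{\mathbf Z^0,\mathbf Z^1,\mathbf Z^2\in G'\}.$$

This is a classical path-counting inequality, compare [15].

Suppose that all three samples lie in $G'$, and write $c_k=\hat x(\mathbf Z^k)$. By (T),

$$T(\mathbf Z^0,w^1)=T(\mathbf Z^1,w^1),\qquad T(\mathbf Z^1,w^2)=T(\mathbf Z^2,w^2).$$

Hence (3) gives $d(c_{k-1},c_k)\le\eta(r(c_{k-1})+r(c_k))$ for $k=1,2$. Since $r$ is 1-Lipschitz, $r(c_{k-1})\le1.03\,r(c_k)$. The point $Y=T(\mathbf Z^0,w^3)$ satisfies $d(Y,c_0)\le\eta r(c_0)$. Consequently,

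$$d(Y,c_2)\le\eta\big(2r(c_0)+2r(c_1)+r(c_2)\big)\le6\eta\, r(c_2).$$

Finally, $Y$ is a function of $(X_1',X_2)$, so it is independent of $\mathbf Z^2$. Fubini's theorem provides a suitable value $y$ of $Y$. □

### 4.2 The Coverage Bound

For a weight vector $w$ write $S_w(h)=n^{-1/2}\sum_iw_ih(Z_i)$. Put $\zeta=\sqrt{\log(1/\varepsilon)}$.

**Theorem 2 (Coverage of the Enlarged Bootstrap Ball).** *Let $\psi_x(z)$ be jointly Borel, with $P\psi_x=0$ and $\sigma_x^2=P\psi_x^2<\infty$. Suppose that there are numbers $A\ge1$, $b\ge0$ and $\ell>0$ with the following properties.*

**(N1)** *$\varphi_x-\varphi_{x_0}\ge\psi_x$ for all $x\in K$.*

**(N2)** *If $r(x)>b$, then $\sigma_x\ge r(x)$ and $P|\psi_x|^3\le\ell\sqrt n\,\sigma_x^3$.*

**(N3)** *For all $x,y$ we have $|\sigma_x-\sigma_y|\le A\,d(x,y)+b$. For all $y\in K$ and $s>0$, and for each of the random vectors $w=W$ and $w=O$,*
$$\mathbb P\Big\{\sup_{d(x,y)\le s}|S_w(\psi_x-\psi_y)|>\zeta(As+b)\Big\}\le\varepsilon^4+\ell .$$

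*Then*
$$\mathbb P\{d(\hat x,x_0)>C(As_\varepsilon+b)\}\le C\varepsilon^{0.96}+C(\ell/\varepsilon)^{1/3}.$$

Condition (N1) can always be met by $\psi_x=\varphi_x-\varphi_{x_0}-P(\varphi_x-\varphi_{x_0})$. These functions do not change when a deterministic function of $x$ is added to $\varphi$. Thus the conditions place no restriction on the growth of $f_0$.

The idea of the proof is as follows. A small cluster far from $x_0$ can persist under resampling only if the sample favours it unusually strongly. For some resamples, the omitted observations must then favour it even more. This is very unlikely, because they played no part in choosing the bootstrap solution.

*Proof.* Since $\sqrt{e^{-1}}+\sqrt{1-e^{-1}}=1.40159\ldots$, we can fix an absolute $\kappa\in(0,1/100]$ such that

$$\frac{(1-\kappa)(\sqrt q+\sqrt{1-q})-2\kappa/\sqrt q}{1+\kappa}\ge1.401\qquad\text{whenever }|q-e^{-1}|\le\kappa. \tag{4}$$

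Such values of $q$ exceed $1/3$. Put $C_0=10/\kappa$ and $\eta=1/(C_0A)$. We bound the probability of

$$G=\{r(\hat x)>C_0(As_\varepsilon+b)\}.$$

We may suppose that $G$ is not empty. Then (N2) and Jensen's inequality give $\ell\ge n^{-1/2}$. We may also suppose that $\varepsilon$ and $\ell/\varepsilon$ are below small absolute constants, since otherwise the claim is trivial. By (1),

$$\mathbb P\{|q-e^{-1}|>\kappa\}\le C\ell^2\le\varepsilon. \tag{5}$$

In particular, Lemma 2 applies to every Borel subset of $G$. Define $t$ by $\Phi(-t)=5\varepsilon$. The usual Gaussian tail bounds give $t\ge\zeta$. Since $1.401^2>1.96$, they also give $\Phi(-1.401t)\le C\varepsilon^{1.96}$.

*Step 1: A rare event for the omitted observations.* Let

$$E=\Big\{|q-e^{-1}|\le\kappa,\quad r(x^*)>b,\quad \frac1{\sqrt m}\sum_{i:\,W_i=0}\psi_{x^*}(Z_i)\le-1.401\,t\,\sigma_{x^*}\Big\}.$$

Condition on $W$ and on the observations with positive weight. By (T), this fixes $x^*$, while the omitted observations remain i.i.d. with law $P$. By (BE1) and (N2), $\mathbb P(E)\le C\varepsilon^{1.96}+C\ell$. Markov's inequality shows that the set of samples $H=\{\mathbb P^*(E)\ge\varepsilon\}$ satisfies

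$$\mathbb P(H)\le C\varepsilon^{0.96}+C\ell/\varepsilon. \tag{6}$$

It remains to bound $\mathbb P(G\setminus H)$, which we may assume to be positive.

*Step 2: Reduction to a fixed point.* Apply Lemma 2 to $G\setminus H$. We obtain a deterministic $y$ such that

$$J=(G\setminus H)\cap\{d(y,\hat x)\le6\eta\, r(\hat x)\}\quad\text{satisfies}\quad \mathbb P(J)\ge\big(\mathbb P(G\setminus H)/2\big)^3. \tag{7}$$

Put $U=\{x:d(x,y)\le8\eta\, r(y)\}$. On $J$ we have $r(y)\ge0.94\,r(\hat x)>0.94\,C_0b$. Hence $U$ contains the ball of radius $\eta r(\hat x)$ about $\hat x$, and

$$\mathbb P^*\{x^*\in U\}\ge1-\varepsilon\qquad\text{on }J. \tag{8}$$

Since $J$ is not empty, $r(y)>0.94\,C_0b$. With (N2) and (N3) this gives the deterministic relations

$$8A\eta\, r(y)+b\le\kappa\sigma_y,\qquad r(x)>b\ \text{ and }\ \sigma_x\le(1+\kappa)\sigma_y\quad\text{for }x\in U. \tag{9}$$

Let $h=\psi_y/\sigma_y$, $u=\sqrt n\,P_nh$ and $\tau^2=P_n(h-P_nh)^2$. Call a sample *regular* if

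**(R1)** $|\tau-1|\le\kappa$ and $n^{-1/2}P_n|h-P_nh|^3\le c_1\varepsilon$;

**(R2)** $\mathbb P^*\{\sup_{x\in U}|S_w(\psi_x-\psi_y)|>\kappa t\sigma_y\}\le\varepsilon$ for $w=W$ and for $w=O$.

The absolute constant $c_1$ is chosen so that, under (R1), both Berry–Esseen errors in Step 3 are at most $\varepsilon$.

By (N3), (9), $t\ge\zeta$ and Markov's inequality, (R2) fails with probability at most $2(\varepsilon^3+\ell/\varepsilon)$. For (R1) we use the inequality $\mathbb E|\sum_i\xi_i|^{3/2}\le2\sum_i\mathbb E|\xi_i|^{3/2}$ for independent centred variables [4]. As $P|h|^3\le\ell\sqrt n$, we have

$$\mathbb E|P_nh^2-1|^{3/2}\le4\ell,\qquad \mathbb E(P_nh)^2=\frac1n\le\ell,\qquad n^{-1/2}\,\mathbb EP_n|h-P_nh|^3\le8\ell .$$

Markov's inequality now gives

$$\mathbb P\{\mathbf Z\text{ is not regular}\}\le C(\varepsilon^3+\ell/\varepsilon). \tag{10}$$

*Step 3: No sample in $J$ is regular.* Suppose that a sample in $J$ is regular. By (N1) and the optimality of $x^*$,

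$$S_W(\psi_{x^*})\le S_W(\varphi_{x^*}-\varphi_{x_0})\le0 .$$

Together with (8) and (R2), this yields $\mathbb P^*\{S_W(h)>\kappa t\}\le2\varepsilon$.

Under $\mathbb P^*$, the variable $S_W(h)$ is a normalized sum of $n$ i.i.d. draws from the sample. It has mean $u$ and variance $\tau^2$. By (BE1), $\mathbb P^*\{S_W(h)>u+\tau t\}\ge4\varepsilon$. Comparing the two bounds, we get

$$u\le-\tau t+\kappa t. \tag{11}$$

Given $m$, the omitted indices form a uniformly random subset of size $m$. By (BE2) and (5), the relations

$$|q-e^{-1}|\le\kappa,\qquad S_O(h)\le qu-\tau t\sqrt{q(1-q)}$$

hold with $\mathbb P^*$-probability at least $5\varepsilon-2\varepsilon=3\varepsilon$. By (8) and (R2), with $\mathbb P^*$-probability at least $\varepsilon$ they hold together with

$$x^*\in U,\qquad S_O(\psi_{x^*})\le\sigma_y\big(S_O(h)+\kappa t\big).$$

For these resamples, (11) gives

$$\frac1{\sqrt m}\sum_{i:\,W_i=0}\psi_{x^*}(Z_i)=\frac{S_O(\psi_{x^*})}{\sqrt q}\le-t\sigma_y\Big[\tau\big(\sqrt q+\sqrt{1-q}\big)-\frac{2\kappa}{\sqrt q}\Big].$$

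By (4) and (9), the right side is at most $-1.401\,t\sigma_{x^*}$, and $r(x^*)>b$. Thus $\mathbb P^*(E)\ge\varepsilon$. The sample therefore belongs to $H$, which contradicts the definition of $J$.

From (7) and (10) we conclude that $\mathbb P(G\setminus H)\le C(\varepsilon^3+\ell/\varepsilon)^{1/3}$. Adding (6) completes the proof. □

The proof also covers half-sampling, where $n$ is even and a random half of the observations receive weight $2$. Then $q=1/2$ and $S_W(h)=2u-2S_O(h)$, so (BE2) replaces (BE1) in Step 3. Any number in $(1,\sqrt2)$ can replace $1.401$. Hence every exponent below $1$ is obtained, with constants that depend on the exponent.

## 5 Sufficient Conditions

### 5.1 Convex Problems and Random Linear Costs

Here $K\subset\mathbb R^p$, and $s_\varepsilon$ is the Euclidean bootstrap radius.

**Theorem 3 (Convex Problems).** *Suppose that (S) holds at $x_0$, that $\Sigma$ is nonsingular and that (2) is satisfied. Put*
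$$R=\sqrt{\frac{\operatorname{tr}\Sigma}{\lambda_{\min}\log(1/\varepsilon)}}+\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}}\,.$$
*Then, for all $n\ge2$ and $0<\varepsilon<1/2$,*
$$\mathbb P\{\|\hat x-x_0\|>CR\,s_\varepsilon\}\le C\varepsilon^{0.96}+C\Big(\frac{\gamma}{\varepsilon\sqrt n}\Big)^{1/3}.$$

*Proof.* We apply Theorem 2 with

$$\psi_x=\langle g,x-x_0\rangle,\quad d(x,y)=\sqrt{\lambda_{\min}}\,\|x-y\|,\quad A=9R,\quad b=0,\quad \ell=C\gamma/\sqrt n .$$

Conditions (N1) and (N2) are immediate, and $|\sigma_x-\sigma_y|\le\sqrt{\lambda_{\max}}\|x-y\|$. The supremum in (N3) is at most $s\|S_w(g)\|/\sqrt{\lambda_{\min}}$.

We use the Fuk–Nagaev inequality of Einmahl and Li [12]. For independent centred random vectors $X_i$ with $\sum_i\mathbb E\langle X_i,v\rangle^2\le\sigma^2$ for all unit vectors $v$, and for $a>0$, it states that

$$\mathbb P\Big\{\big\|\textstyle\sum_iX_i\big\|\ge2\,\mathbb E\big\|\sum_iX_i\big\|+a\Big\}\le e^{-a^2/(3\sigma^2)}+Ca^{-3}\textstyle\sum_i\mathbb E\|X_i\|^3 .$$

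Condition on a value of $W$ with $\sum_iW_i^3\le6n$. For $w=W$ and for $w=O$ we then have $\sum_iw_i^2\le\sum_iw_i^3\le6n$. Minkowski's inequality in $L^{3/2}$, applied to $\|g\|^2=\sum_kg_k^2$, gives $P\|g\|^3\le\gamma(\operatorname{tr}\Sigma)^{3/2}$. For $X_i=w_ig(Z_i)/\sqrt n$ we can therefore take $\sigma^2=6\lambda_{\max}$, and

$$\mathbb E\big\|\textstyle\sum_iX_i\big\|\le\sqrt{6\operatorname{tr}\Sigma},\qquad \textstyle\sum_i\mathbb E\|X_i\|^3\le6\gamma(\operatorname{tr}\Sigma)^{3/2}/\sqrt n .$$

Choose $a=\sqrt{\operatorname{tr}\Sigma}+9\zeta\sqrt{\lambda_{\max}}$, and remove the conditioning by (1). We obtain

$$\mathbb P\big\{\|S_w(g)\|>6\sqrt{\operatorname{tr}\Sigma}+9\zeta\sqrt{\lambda_{\max}}\big\}\le\varepsilon^4+C\gamma/\sqrt n .$$

This proves (N3). The factor $\sqrt{\lambda_{\min}}$ cancels in the conclusion of Theorem 2. □

The scale of the noise need not be known. If the same bounds for $R$ and $\gamma$ hold at all solutions, Lemma 1 yields coverage of the whole set $\Psi_0$.

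In the norm $(v^\top\Sigma v)^{1/2}$, a linear change of variables gives $R=1+\sqrt{p/\log(1/\varepsilon)}$. Any estimate with $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ can replace $\Sigma$ in this norm. This doubles the enlargement and adds the probability that the estimate fails.

As an example, consider least absolute deviation regression of $Y$ on $X$. Suppose that $x_0$ is interior to $K$ and $\mathbb P\{Y=\langle X,x_0\rangle\}=0$. Then $g=-X\operatorname{sign}(Y-\langle X,x_0\rangle)$, so $\Sigma=\mathbb EXX^\top$ and $\gamma$ depend on the design alone. The model may be misspecified, and the error density may vanish, be unbounded or fail to exist.

### 5.2 Discontinuous Integrands

Now let $0\le\varphi\le1$. We assume the following condition, which does not involve $P$.

**(VC)** The subgraphs of the functions $\varphi_x$ have VC dimension at most $V$, where $V\ge1$. Moreover, each $\varphi_x$ is the pointwise limit of a sequence from a fixed countable subfamily.

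This includes classification with $0$–$1$ loss over pointwise measurable VC classes. We measure distances by the empirical standard deviation

$$d_n(x,y)^2=P_n(\varphi_x-\varphi_y)^2-\big(P_n(\varphi_x-\varphi_y)\big)^2 .$$

Let $\hat s_\varepsilon$ be the bootstrap radius computed with $d_n$, which is always evaluated on the original sample.

**Theorem 4 (Distribution-Free Outer Approximation).** *Assume $0\le\varphi\le1$ and (VC). For every $P$, every $n\ge2$ and $0<\varepsilon<1/2$, with probability at least $1-C\varepsilon^{0.96}$,*

$$\Psi_0\subset\Big\{x\in K:\ d_n(x,\hat x)\le C\Big(\sqrt{V\log n}\;\hat s_\varepsilon+\frac{V\log^2n+\varepsilon^{-4}}{\sqrt n}\Big)\Big\}.$$

*Proof.* Put $L=V\log n$. Since $d_n\le1$, we may assume that $L\le n$ and $n\ge\varepsilon^{-8}$. Define

$$u_{xy}=\varphi_x-\varphi_y-P(\varphi_x-\varphi_y),\qquad d(x,y)^2=Pu_{xy}^2 .$$

We first record a standard uniform Bernstein inequality. Let $\mathcal U$ consist of all functions $u_{xy}$ and $u_{xy}^2$. They are bounded by $4$. By [24, Theorem 2.6.7], the covering numbers of $\mathcal U$ at radius $a\le1$ in every $L^2(Q)$ are at most $(C/a)^{CV}$.

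For $k\le n$ and $n^{-1/2}\le\sigma\le4$, let $D$ be the supremum of $|\sum_{i\le k}(u(Z_i)-Pu)|$ over a countable subfamily of $\mathcal U$ on which $Pu^2\le\sigma^2$. By [8, Corollary 5.1],
$$\mathbb ED\le C(\sigma\sqrt{kL}+L).$$
By [6], for $a>0$ we have $D\le2\mathbb ED+C(\sigma\sqrt{ka}+a)$ with probability at least $1-e^{-a}$. Take $a=C\log n$, use a union bound over dyadic values of $\sigma$, and pass to pointwise limits. For each fixed $k\le n$, with probability at least $1-n^{-2}$,

$$\Big|\sum_{i\le k}(u(Z_i)-Pu)\Big|\le C\big(\sqrt{kL\,Pu^2}+L\big)\qquad\text{for all }u\in\mathcal U. \tag{12}$$

Condition on a value of $W$ with $\sum_iW_i^3\le6n$ and $\max_iW_i\le C\log n$. We decompose

$$\sum_iW_iu_{xy}(Z_i)=\sum_{j\ge1}\ \sum_{i:\,W_i\ge j}u_{xy}(Z_i).$$

The $j$-th inner sum has at most $6n/j^3$ terms, and at most $\min(n,C\log n)$ inner sums are nonempty. Apply (12) to each of them, and also to the sum over the omitted observations. By (1), with probability at least $1-C/n$,

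$$|S_w(u_{xy})|\le C\Big(\sqrt L\,d(x,y)+\frac{L\log n}{\sqrt n}\Big)\qquad\text{for all }x,y\text{ and }w\in\{W,O\}. \tag{13}$$

Fix $x_0\in\Psi_0$ and choose

$$\psi_x=u_{xx_0},\qquad A=C\sqrt L,\qquad b=\frac{CL\log n+2\varepsilon^{-4}}{\sqrt n},\qquad \ell=C\varepsilon^4 .$$

Condition (N1) follows from the optimality of $x_0$. We have $\sigma_x=r(x)$ and $|\psi_x|\le2$. For $r(x)>b$ this gives $P|\psi_x|^3\le(2/b)\sigma_x^3\le\ell\sqrt n\,\sigma_x^3$, which is (N2). Condition (N3) follows from the triangle inequality, (13) and $1/n\le\varepsilon^8$. By Theorem 2 and Lemma 1,

$$\sup_{x\in\Psi_0}d(x,\hat x)\le C(As_\varepsilon+b) \tag{14}$$

with probability at least $1-C\varepsilon^{0.96}$, where $s_\varepsilon$ refers to $d$.

Finally, apply (12) with $k=n$ to $u_{xy}$ and to $u_{xy}^2$, using $Pu_{xy}^4\le4d(x,y)^2$. With probability at least $1-n^{-2}$, for all $x,y$,

$$|P_nu_{xy}|\le C\sqrt{L/n},\qquad |P_nu_{xy}^2-d(x,y)^2|\le C\big(d(x,y)\sqrt{L/n}+L/n\big).$$

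These bounds imply $\sup_{x,y}|d_n(x,y)-d(x,y)|\le C\sqrt{L/n}$, and hence $s_\varepsilon\le\hat s_\varepsilon+C\sqrt{L/n}$. Substitution into (14) proves the claim. □

## 6 Optimality of the Enlargement

For $\Sigma=I$, the order of the factor in Theorem 3 cannot be improved, in either $p$ or $\varepsilon$. The obstruction is not special to the bootstrap. In the same example, every valid confidence set exceeds the actual error of the empirical solution by a factor of this order.

**Theorem 5 (Lower Bounds).** *Let $0<\varepsilon<1/4$, and suppose that $M=\sqrt{p/(4\log(1/\varepsilon))}\ge2$. Let $K\subset\mathbb R^p$ be the convex hull of $0$ and the closed unit ball about $Me_1$. Put $\varphi(x,z)=\langle z,x\rangle$, $\hat x=x_n$ and $P_\pm=N(\pm\delta e_1,I)$. For each $n$ and all sufficiently small $\delta>0$, both limit problems have a unique solution $x_0$, and the following assertions hold.*

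*(i) Under $P_+$, with probability at least $1-2\varepsilon$, we have $s_\varepsilon\le2$ and $\|x_n-x_0\|\ge M-1$.*

*(ii) Under $P_-$ we have $\|x_n-x_0\|\le2$ with probability at least $1-\varepsilon$. Nevertheless, any confidence set with coverage at least $1-\alpha$ under both distributions has diameter at least $M+1$ with probability at least $1-2\alpha-\varepsilon$ under $P_-$.*

*Proof.* The solution is $0$ under $P_+$ and $(M+1)e_1$ under $P_-$. Denote the unit ball about $Me_1$ by $D$. All minimizers of $\langle a,x\rangle$ on $K$ lie in $D$ whenever $Ma_1<\|a\|$.

First let the observations have law $N(0,I)$. For fixed weights $w$, the direction of $\sum_iw_iZ_i$ is uniform on the sphere. The spherical cap $\{v:v_1\ge1/M\}$ has normalized measure at most $e^{-p/(2M^2)}=\varepsilon^2$. Thus

$$\mathbb P\{x_n\notin D\}\le\varepsilon^2,\qquad \mathbb P\big\{\mathbb P^*\{x^*\notin D\}>\varepsilon\big\}\le\varepsilon .$$

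Outside these two events, $x_n\in D$ and $s_\varepsilon\le2$.

Choose $\delta$ so small that the laws of the sample under $P_\pm$ are within total variation distance $\varepsilon/2$ of its law under $N(0,I)$. This gives (i) and the first assertion of (ii).

Under $P_-$, a valid confidence set contains $(M+1)e_1$ with probability at least $1-\alpha$. By the total variation bound it contains $0$ with probability at least $1-\alpha-\varepsilon$. This proves (ii). □

The exponent $0.96$ cannot be replaced with a number above $1$, however large the enlargement. To see this, take $K=[0,1]$, $\varphi(x,z)=zx$, $P=N(1/n,1)$ and $\hat x=x_n$, so that $x_0=0$. By (BE1), the bootstrap probability of a nonnegative sample mean is $\Phi(\sqrt n\,\bar Z)+o_{\mathbb P}(1)$, which is asymptotically uniform on $[0,1]$. If this probability is at most $\varepsilon$ and $\bar Z<0$, then $x_n=1$ and $s_\varepsilon=0$. The error probability is therefore at least $\varepsilon-o(1)$.

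## 7 Outlook

For Efron's bootstrap, the best exponent in Theorem 3 lies between $0.96$ and $1$, and we do not know whether $1$ is attained. Practical use of Theorems 2–4 will require a careful evaluation of the constants, whereas Theorem 1 is explicit. We do not claim that the normal approximation term or the logarithms in Theorem 4 are optimal.

Both Lemma 2 and Step 1 of the main proof use observations of weight zero. Schemes with strictly positive weights, such as the Bayesian bootstrap, therefore need a different argument. Estimated constraints also remain open, since a true solution may then be infeasible for the resampled problem.
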